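\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Boosting Provably Accelerates Stochastic Frank-Wolfe:\\ Optimal Rates for Constrained Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosted Frank-Wolfe spends $K$ calls to a linear minimization oracle on each gradient estimate. Its known unconditional guarantees say only that these calls do no harm. We determine what they are worth on smooth nonconvex problems. With $T$ stochastic gradients of variance $\sigma^2$ and $KT$ oracle calls over a set of diameter $D$, the dimension-free minimax rate for the gradient mapping is that of projected stochastic gradient methods with variance $\sigma^2+L^2D^2/K$. The lower bound holds for randomized algorithms, even if they evaluate gradients at infeasible points. The upper bound is attained by a Heavy Ball method whose boosting rounds resume where the previous iteration left off. With one sample and one oracle call per iteration, and no knowledge of any problem constant, it finds an $\varepsilon$-stationary point in $\mathcal{O}(\varepsilon^{-4})$ iterations. We prove that unboosted Frank-Wolfe needs $\Omega(\varepsilon^{-6})$ samples with any linear gradient estimator. The same method improves the quasar-convex Heavy Ball rate from $T^{-1/3}$ to $T^{-1/2}$, and reaches $T^{-1}$ under strong convexity.
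\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) algorithm \cite{FW} minimizes a smooth function over a compact convex set that it accesses through a linear minimization oracle (LMO). Each step points to an extreme point, and so can be nearly orthogonal to the direction a projected method would take. The boosting procedure of Combettes and Pokutta \cite{CP} corrects this by calling the LMO on the \emph{residual}, the part of the negative gradient that the current direction fails to capture.

Nandhan, Khademi and Silveti-Falls \cite{NKS} extended boosting to stochastic and nonconvex problems. In their experiments it improves on stochastic FW for every estimator tested. Their rates, however, are those of stochastic FW and do not depend on the number $K$ of boosting rounds. This leaves two questions. Does boosting reduce the number of gradients needed in the worst case? If so, how many rounds are useful?

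We answer both. We measure stationarity by the gradient mapping, the usual criterion for projected methods. Under this criterion boosting gains a polynomial factor, and the dependence on $K$ can be determined up to absolute constants. Our upper bounds require changes to the published procedure, which are described in Section~\ref{sec:methods}.

\paragraph{Contributions} Let $L$ be the smoothness constant, $D$ the diameter, $\sigma^2$ the variance, and $\bar F\le LD^2$ a bound on the initial suboptimality.

\emph{Optimal rate:} With $T$ samples and $KT$ LMO calls, the best achievable expected squared norm of the gradient mapping has order
\begin{equation}\label{eq:rate}
\mathcal{E}(T,K):=\frac{L\bar F}{T}+\sqrt{\frac{L\bar F}{T}\Bigl(\sigma^2+\frac{L^2D^2}{K}\Bigr)},
\end{equation}
whenever this is below the trivial level $L\bar F$. In particular, accuracy $\varepsilon$ requires $\Omega(L^3D^2\bar F/\varepsilon^4)$ LMO calls, even with exact gradients. To our knowledge this is the first tight LMO lower bound for the gradient mapping.

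\emph{Separation:} Any FW method that calls the LMO only on linear combinations of sampled gradients needs $\Omega(L^2D^2/\varepsilon^2)$ times as many samples as a boosted method with enough rounds. This holds at every noise level. When $\sigma\ge LD$, a single round per sample is enough.

\emph{One sample, one oracle call:} With $K=1$ and bounded variance, our method has rate $T^{-1/2}$ for the squared gradient mapping and for quasar-convex suboptimality. One schedule, free of problem constants, gives both. Under a Polyak-\L ojasiewicz condition a tuned schedule gives rate $T^{-1}$, on any compact convex set.

\begin{table}[ht]
\centering
\caption{Cost of reaching an expected squared gradient mapping of $\varepsilon^2$ under bounded variance. The first row converts the FW gap bound of \cite{NKS} through \eqref{eq:compare}.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Batch size & Samples & LMO calls\\
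\midrule
Boosted FW with Heavy Ball \cite{NKS} & $1$ & $\tilde{\mathcal O}(\varepsilon^{-8})$ & $\tilde{\mathcal O}(K\varepsilon^{-8})$\\
Nonconvex sliding \cite{QLX} & $\mathcal O(\varepsilon^{-2})$ & $\mathcal O(\varepsilon^{-4})$ & $\mathcal O(\varepsilon^{-4})$\\
Averaging with an inner FW loop \cite{XBG} & $1$ & $\mathcal O(\varepsilon^{-4})$ & $\mathcal O(\varepsilon^{-6})$\\
Theorem~\ref{thm:anytime} & $1$ & $\mathcal O(\varepsilon^{-4})$ & $\mathcal O(\varepsilon^{-4})$\\
\midrule
Any algorithm (Theorem~\ref{thm:lower}) & any & $\Omega(\varepsilon^{-4})$ & $\Omega(\varepsilon^{-4})$\\
Any unboosted method (Theorem~\ref{thm:unboosted}) & any & $\Omega(\varepsilon^{-6})$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work}
Boosting is based on nonnegative matching pursuit \cite{LTRJ}. The faster rate in \cite[Theorem~3.4]{CP} assumes that boosting succeeds in sufficiently many iterations. As \cite[Remark~3.5]{CP} observes, the number of such iterations is bounded when the gradient does not vanish on the feasible set.

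For stochastic FW with Heavy Ball momentum, the dimension-free rates are $T^{-1/3}$ in the convex case \cite{MHK} and $T^{-1/4}$ for the nonconvex FW gap; see \cite{NKS,CF,HPS} for recent versions. The one-sample method of \cite{ZSMHK} is faster, but it needs smooth sample functions and either two evaluations per sample or Hessian information.

Conditional gradient sliding \cite{LZ,QLX} approximates projections by inner FW loops and uses large batches in the stochastic case; see \cite{BK} for a recent nonsmooth counterpart. The oracle counts of \cite{QLX} already have the orders in $\varepsilon$ that we prove optimal. The closest single-sample method is that of Xiao, Balasubramanian and Ghadimi \cite{XBG}. It shares our outer recursion, which comes from \cite{Rus,GRW}, as does part of our Lyapunov function. It restarts an inner loop of growing length at every iteration, whereas we show that one warm-started step suffices. Warm-started steps on a regularized model appear in online FW \cite{HK}, with slower guarantees.

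LMO lower bounds for convex problems rest on the difficulty of approximating the center of a simplex by few vertices \cite{Jaggi,Lan}. Recent work covers strongly convex sets \cite{GL,Pok} and online learning \cite{WGKT}. We link many simplices in a chain. Chains of hidden coordinates, their Bernoulli masking, and the use of random rotations come from the unconstrained lower bounds of \cite{CDHS,ACDFSW}, where the terms of \eqref{eq:rate} that do not involve $K$ originate.

\section{Preliminaries}

We study
\begin{equation}\tag{P}
\min_{x\in\C}f(x),
\end{equation}
where $\C\subset\R^n$ is compact and convex, with Euclidean diameter at most $D$. The set is accessed through a measurable oracle $\lmo(w)\in\argmin_{u\in\C}\ip wu$. For $\lambda>0$, the \emph{gradient mapping} and the \emph{regularized gap} are
\[
G_\lambda(x)=\lambda\bigl(x-\Pi_\C(x-\nabla f(x)/\lambda)\bigr),\qquad
\St_\lambda(x)=2\lambda\max_{u\in\C}\Bigl\{\ip{\nabla f(x)}{x-u}-\frac\lambda2\|u-x\|^2\Bigr\}.
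\]
The projection $\Pi_\C$ appears only in the analysis. Without constraints, $\|G_\lambda\|^2$ and $\St_\lambda$ both equal $\|\nabla f\|^2$. For $x\in\C$ they are related to $\gap(x)=\max_{u\in\C}\ip{\nabla f(x)}{x-u}$ by (see Lemma~\ref{lem:model})
\begin{equation}\label{eq:compare}
\|G_\lambda(x)\|^2\le\St_\lambda(x)\le2\lambda\,\gap(x),\qquad
\gap(x)\le D\sqrt{\St_\lambda(x)}+\St_\lambda(x)/\lambda .
\end{equation}
We prove upper bounds for $\St_\lambda$ and lower bounds for $\|G_L\|^2$, so each result applies to both measures.

\paragraph{Assumptions} The first two assumptions are standing. The other two are invoked where needed.

\begin{assumption}[$L$-Smoothness]\label{as:L}
For all $x,y\in\C$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
Given $x$, the gradient oracle draws a fresh independent sample $\xi$ and returns $g(x,\xi)$, where $\E\, g(x,\xi)=\nabla f(x)$ and $\E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
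\end{assumption}

\begin{assumption}[Quasar-Convexity]\label{as:quasar}
There are $\rho\in(0,1]$ and a minimizer $x^\star$ such that $\ip{\nabla f(x)}{x-x^\star}\ge\rho(f(x)-f^\star)$ for all $x\in\C$.
\end{assumption}

\begin{assumption}[Proximal Polyak-\L ojasiewicz Condition \cite{KNS}]\label{as:PL}
There is $\mu\in(0,\lambda]$ such that $\St_\lambda(x)\ge2\mu(f(x)-f^\star)$ for all $x\in\C$.
\end{assumption}

A $\mu$-strongly convex function with $\mu\le\lambda$ satisfies Assumption~\ref{as:PL}: take $u=x+\frac\mu\lambda(x^\star-x)$ in the definition of $\St_\lambda$.

\paragraph{Notation} We write $f^\star=\min_\C f$ and $F_t=f(x^t)-f^\star$. The estimator of $\nabla f(x^t)$ is $m^t$, and its error is $\Delta^t=m^t-\nabla f(x^t)$. The symbol $\E_t$ denotes expectation conditional on all samples used to form $m^0,\dots,m^t$. We set
\[
\kappa=\max\{1,L/\lambda\},\qquad Q_t(u)=\ip{m^t}{u-x^t}+\frac\lambda2\|u-x^t\|^2 .
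\]

\section{Methods}\label{sec:methods}

\subsection{Boosting with the Best Candidate}\label{sec:best}

Gradient pursuit \cite{CP,NKS} starts from $\psi^0=0$ and $\Lambda_0=0$, and repeats
\begin{equation}\label{eq:pursuit}
\begin{gathered}
r^k=-m^t-\psi^k,\qquad u^k=\lmo(-r^k)-x^t,\qquad \alpha_k=\ip{r^k}{u^k}/\|u^k\|^2,\\
\psi^{k+1}=\psi^k+\alpha_ku^k,\qquad\Lambda_{k+1}=\Lambda_k+\alpha_k .
\end{gathered}
\end{equation}
Each point $x^t+\psi^k/\Lambda_k$, $k\ge1$, is a convex combination of LMO answers and so lies in $\C$. The published procedure also has a shrinking step, and it stops at the first round that fails to improve the alignment enough.

For exact gradients we drop these two features. We run \eqref{eq:pursuit} for $K$ rounds, stopping early only if $\ip{r^k}{u^k}=0$. The \emph{best-candidate rule} lets $x^{t+1}$ minimize $Q_t$ over $x^t$ and the segments $[x^t,x^t+\psi^k/\Lambda_k]$. This costs one closed-form step computation per round.

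\subsection{Boosting with a Warm Start}

With noisy gradients, an averaged estimator changes little from one iteration to the next, so restarting from $\psi^0=0$ discards useful work. Write a candidate as $\psi=\Lambda(z-x^t)$ with $z\in\C$. We fix the total weight at $\Lambda=\lambda$ and keep $z$ between iterations. A round still calls the LMO on the residual $r=-m^t-\psi$, and then moves $z$ toward the answer so as to minimize $\|r\|$. Since $\|r\|^2=\|m^t\|^2+2\lambda Q_t(z)$, this is a FW step on $Q_t$.

\begin{algorithm}[ht]
\caption{Warm-Started Boosted Stochastic Frank-Wolfe}\label{alg}
\textbf{Input:} $x^0\in\C$, initial estimator $m^0$, weight $\lambda>0$, rounds $K\ge1$, step decay $\eta_t\in(0,1]$.
\begin{algorithmic}[1]
\STATE $y^0\gets x^0$
\FOR{$t=0,1,\dots$}
\STATE $z^0\gets y^t$ \COMMENT{resume the previous pursuit}
\FOR{$k=0$ to $K-1$}
\STATE $r^k\gets-m^t-\lambda(z^k-x^t)$, \quad $v^k\gets\lmo(-r^k)$, \quad $e_k\gets\ip{r^k}{v^k-z^k}$
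\STATE $z^{k+1}\gets z^k+\min\bigl\{1,\frac{e_k}{\lambda\|v^k-z^k\|^2}\bigr\}(v^k-z^k)$ \COMMENT{no move if $v^k=z^k$}
\ENDFOR
\STATE $y^{t+1}\gets z^K$
\STATE $d^t\gets z^{k_t}-x^t$, where $k_t$ is the first minimizer of $e_k$ over $0\le k<K$
\STATE $x^{t+1}\gets x^t+\eta_td^t$
\STATE $m^{t+1}\gets(1-\eta_t)m^t+\eta_t\,g(x^{t+1},\xi_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Step Size and Gradient Estimator}

The estimator in Algorithm~\ref{alg} is Heavy Ball momentum, with momentum parameter equal to the step decay. All iterates are feasible, no function values are used, and only a constant number of vectors is stored. We let $\sigma_0^2$ be a bound on $\E\|\Delta^0\|^2$. Averaging $b$ samples at $x^0$ gives $\sigma_0^2=\sigma^2/b$.

\section{Analysis}

We give upper bounds for exact and for stochastic gradients, followed by the lower bounds. All proofs are in the appendix. We have not optimized the numerical constants.

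\subsection{Deterministic Setting}

\begin{theorem}[Gradient Pursuit with Exact Gradients]\label{thm:det}
Let $m^t=\nabla f(x^t)$ and $\lambda=L$. Under Assumption~\ref{as:L}, the best-candidate rule satisfies, for all $T\ge1$,
\[
\min_{0\le t<T}\St_L(x^t)\le\frac{16LF_0}{T}+\sqrt{\frac{32L^3D^2F_0}{KT}} .
\]
\end{theorem}

\begin{remark}
The same bound holds if $f$ is minimized over the segments in place of $Q_t$. In that case $L$ need not be known.
\end{remark}

\subsection{Stochastic Setting}

In this subsection, $\{x^t\}$ is generated by Algorithm~\ref{alg} under Assumptions~\ref{as:L} and~\ref{as:var}. Define
\[
\Sigma=2\sigma^2+10^4\kappa^4\frac{\lambda^2D^2}{K},\qquad \bar V=5\kappa F_0+\frac{3\sigma_0^2}{\lambda}.
\]
The effective variance $\Sigma$ is the only place where $D$ and $K$ enter the explicit bounds. Given $T$, let $\tau\in\{0,\dots,T-1\}$ be drawn independently with probabilities proportional to $\eta_t$.

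\begin{theorem}[Stochastic Nonconvex Problems]\label{thm:ncv}
If $\eta_t\le1/(140\kappa^2)$ for all $t$, then
\[
\E[\St_\lambda(x^\tau)]\le32\kappa^2\,\frac{\lambda\bar V+\Sigma\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}.
\]
In particular, let $\lambda=L$, $F_0\le\bar F$, $\sigma_0^2\le L\bar F$ and $\eta_t=\min\{1/140,\sqrt{L\bar F/(\Sigma T)}\}$. Then $\E[\St_L(x^\tau)]=\mathcal O(\mathcal E(T,K))$, with an absolute constant.
\end{theorem}

\begin{theorem}[Stochastic Quasar-Convex Problems]\label{thm:quasar}
If Assumption~\ref{as:quasar} holds and $\eta_t\le1/(140\kappa^2)$ for all $t$, then
\[
\E[F_{\tau+1}]\le\frac{\lambda\|x^0-x^\star\|^2+5\bar V+(4\Sigma/\lambda)\sum_{t<T}\eta_t^2}{\rho\sum_{t<T}\eta_t}.
\]
\end{theorem}

A vanishing step decay eventually meets the restriction on $\eta_t$. This gives guarantees that, like those of \cite{NKS}, need neither $L$ nor a line search.

\begin{theorem}[Any-Time Convergence without Problem Constants]\label{thm:anytime}
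Take any $\lambda>0$ and $K\ge1$, with $m^0=g(x^0,\xi_0)$ and $\eta_t=1/\sqrt{t+1}$. There is a constant $C_0$, depending only on $L,\lambda,D,\sigma$ and $\max_\C f-f^\star$, such that for all $T\ge1$,
\[
\frac1T\sum_{t=T}^{2T-1}\E[\St_\lambda(x^t)]\le\frac{C_0}{\sqrt T}.
\]
If Assumption~\ref{as:quasar} holds, the same run satisfies $\frac1T\sum_{t=T}^{2T-1}\E[F_{t+1}]\le C_0/(\rho\sqrt T)$.
\end{theorem}

\begin{remark}
By \eqref{eq:compare}, this gives a FW gap of $\mathcal O(T^{-1/4})$, the same exponent as in \cite{NKS}. The nonconvex gain lies in the additional control of the gradient mapping. For convex $f$, the second bound also applies to the average of the iterates.
\end{remark}

\begin{theorem}[Fast Rate for the Last Iterate]\label{thm:PL}
Suppose that Assumption~\ref{as:PL} holds. Set $\nu=18\kappa^2\lambda/\mu$, $t_0=280\kappa^2\nu$ and $\eta_t=2\nu/(t+t_0)$. Then, for all $T\ge1$,
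\[
\E[F_T]\le\frac{t_0^2\,\bar V}{(T+t_0)^2}+\frac{4\nu^2\Sigma}{\lambda T}.
\]
\end{theorem}

\subsection{Lower Bounds}

Fix $L,D>0$, $\sigma\ge0$ and $0<\bar F\le LD^2$. An \emph{instance} consists of a compact convex set $\C\ni x^0=0$ of diameter at most $D$ in some $\R^n$, an exact LMO, a function with $F_0\le\bar F$, and a gradient oracle. We require Assumptions~\ref{as:L} and~\ref{as:var} on all of $\R^n$.

An \emph{algorithm} is any measurable randomized procedure that knows $n$ and these parameters, and accesses the instance through the two oracles. Its LMO queries are arbitrary. Its gradient queries and its output $\hat x$ may be infeasible. We only require them to have norm at most $R$, where $R\ge D$ is any number fixed independently of $n$.

\begin{theorem}[Lower Bound for All Algorithms]\label{thm:lower}
There is an absolute constant $c\in(0,1]$ with the following property. Let $0<\varepsilon^2\le cL\bar F$, and let the integers $T,N$ satisfy
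\[
T\le c\,\frac{L\bar F(\varepsilon^2+\sigma^2)}{\varepsilon^4}
\qquad\text{or}\qquad
N\le c\,\frac{L^3D^2\bar F}{\varepsilon^4}.
\]
Then every algorithm making at most $T$ gradient calls and $N$ LMO calls has $\E\|G_L(\hat x)\|^2>\varepsilon^2$ on some instance.
\end{theorem}

\begin{corollary}[Minimax Rate]\label{cor}
Let $T,K\ge1$. Among algorithms making at most $T$ gradient calls and $KT$ LMO calls, the best worst-case value of $\E\|G_L(\hat x)\|^2$ is $\Theta(\min\{L\bar F,\mathcal E(T,K)\})$, with absolute constants.
\end{corollary}

Call a method \emph{unboosted} if it has the following two properties.
\begin{itemize}
\item Every LMO query lies in the linear span of the stochastic gradients observed so far.
\item Every gradient query, and the output, lies in the convex hull of $x^0$ and the earlier LMO answers.
\end{itemize}
The coefficients may be chosen in any way. A sample may be evaluated at several points, provided they are chosen before it is drawn. This covers FW with minibatches, momentum or recursive gradient corrections, with any step sizes, and with away or fully corrective steps. It includes the Heavy Ball algorithm of \cite{NKS} with $K=1$ and zero initial estimator.

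\begin{theorem}[Lower Bound without Boosting]\label{thm:unboosted}
There is an absolute constant $c>0$ with the following property. If $0<\varepsilon^2\le cL\bar F$ and
\[
T\le c\,\frac{L^2D^2}{\varepsilon^2}\cdot\frac{L\bar F(\varepsilon^2+\sigma^2)}{\varepsilon^4},
\]
then there is an instance on which every unboosted method using $T$ samples has $\E\|G_L(\hat x)\|^2>\varepsilon^2$, however many LMO calls it makes.
\end{theorem}

\begin{remark}
For fixed $\sigma>0$, unboosted methods therefore have worst-case error $\Omega(T^{-1/3})$, while Algorithm~\ref{alg} has error $\mathcal O(T^{-1/2})$ already at $K=1$. For $\sigma=0$ the two rates are $\Omega(T^{-1/2})$ and, by Theorem~\ref{thm:det} with $K=T$, $\mathcal O(T^{-1})$.
\end{remark}

\appendix
\begin{center}\Large\textbf{Appendices}\end{center}

Appendix~\ref{app:disc} discusses the results. Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

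\section{Additional Discussions}\label{app:disc}

\subsection{How Many Rounds?}
By Corollary~\ref{cor}, a small accuracy $\varepsilon$ costs $\Theta\bigl(L\bar F(\varepsilon^2+\sigma^2+L^2D^2/K)/\varepsilon^4\bigr)$ samples. The speedup is linear in $K$ up to $K^\star=L^2D^2/(\varepsilon^2+\sigma^2)$, and further rounds gain at most a constant factor. Larger batches lower the variance and so raise $K^\star$. This agrees with the report in \cite{NKS} that boosting helped more at larger batch sizes in collaborative filtering.

\subsection{Scope}
We do not claim these rates for the procedure of \cite{CP,NKS} with its original alignment test. The lower bounds use dimensions that grow with $1/\varepsilon$, and we do not know whether the exponent in Theorem~\ref{thm:unboosted} is sharp. For convex objectives, tuned large-batch sliding \cite{LZ} has a better dependence on $L$ than Theorems~\ref{thm:quasar} and~\ref{thm:PL}. We have not run experiments.

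\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{lemma}[Model Inequalities]\label{lem:model}
Fix $x\in\C$. For $w\in\R^n$, let $p$ minimize $Q(u)=\ip w{u-x}+\frac\lambda2\|u-x\|^2$ over $\C$, and put $M(w)=-Q(p)$. For all $u\in\C$ and $b\in\R^n$,
\begin{gather}
Q(u)-Q(p)\ge\tfrac\lambda2\|u-p\|^2,\qquad Q(p)-Q(u)+\ip b{p-u}\le\tfrac1{2\lambda}\|b\|^2,\label{eq:sc}\\
M(w+b)\le2M(w)+\|b\|^2/\lambda,\qquad M(\nabla f(x))\le\kappa(f(x)-f^\star).\label{eq:M}
\end{gather}
Moreover, \eqref{eq:compare} holds.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:sc} is strong convexity, and the second follows from it by Young's inequality. Taking $u=x$ gives $\frac\lambda2\|x-p\|^2\le M(w)$. Hence
\[
M(w+b)\le M(w)+\ip b{x-p}+\tfrac1{2\lambda}\|b\|^2\le2M(w)+\|b\|^2/\lambda.
\]
Now let $w=\nabla f(x)$, so that $\St_\lambda(x)=2\lambda M(w)$. Since $L\le\kappa\lambda$, smoothness gives $f(x+(p-x)/\kappa)\le f(x)-M(w)/\kappa$. This proves \eqref{eq:M}.

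The first part of \eqref{eq:compare} is $\frac\lambda2\|x-p\|^2\le M(w)\le\gap(x)$. For the second part, $M(w)\ge\gamma\,\gap(x)-\gamma^2\lambda D^2/2$ for all $\gamma\in[0,1]$. Take $\gamma=\min\{1,\gap(x)/(\lambda D^2)\}$.
\end{proof}

\subsection{Deterministic Setting}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix $t$, let $p$ minimize $Q_t$ over $\C$, and put $M=-Q_t(p)=\St_L(x^t)/(2L)$. We show that
\begin{equation}\label{eq:detstep}
f(x^t)-f(x^{t+1})\ge\frac18\min\Bigl\{M,\frac{KM^2}{LD^2}\Bigr\}.
\end{equation}
By smoothness, the left side is at least $-Q_t(x^{t+1})\ge0$, so we may assume $M>0$. In every round $j$, the definition of the LMO gives
\[
\ip{r^j}{u^j}\ge\ip{-m^t-\psi^j}{p-x^t}=M+\tfrac L2\|p-x^t\|^2-\ip{\psi^j}{p-x^t}\ge M-\frac{\|\psi^j\|^2}{2L}.
\]
Thus the pursuit cannot stop early while $\|\psi^j\|^2\le LM$. Let $k\ge1$ be the first index with $\|\psi^k\|^2>LM$, or $k=K$ if there is none. Then $\ip{r^j}{u^j}\ge M/2$ for all $j<k$, so
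\[
Y:=\sum_{j<k}\alpha_j\ip{r^j}{u^j}\ge\max\Bigl\{\frac{\Lambda_kM}{2},\frac{kM^2}{4D^2}\Bigr\}.
\]
Round $j$ reduces $\|r^j\|^2$ by $\alpha_j\ip{r^j}{u^j}$. Hence $Y=\|r^0\|^2-\|r^k\|^2$, which means that $P:=-\ip{m^t}{\psi^k}$ equals $(\|\psi^k\|^2+Y)/2$. It follows that
\[
\frac P{\Lambda_k}\ge\frac M4,\qquad
\frac{P^2}{\|\psi^k\|^2}\ge\max\Bigl\{\frac{\|\psi^k\|^2}4,Y\Bigr\}\ge\frac14\min\Bigl\{LM,\frac{KM^2}{D^2}\Bigr\}.
\]
The maximum of $-Q_t$ on the $k$th segment is at least $\frac12\min\{P/\Lambda_k,P^2/(L\|\psi^k\|^2)\}$. This proves \eqref{eq:detstep}. For some $t<T$ the left side of \eqref{eq:detstep} is at most $F_0/T$, and the theorem follows.
\end{proof}

\subsection{Stochastic Setting}

Let $p^t$ minimize $Q_t$ over $\C$. Write $\bar z^t=z^{k_t}=x^t+d^t$ and $\bar e_t=e_{k_t}$, and define the nonnegative quantities
\[
M_t=-Q_t(p^t),\qquad H_t=Q_t(y^t)-Q_t(p^t),\qquad A_t=\frac{\|\Delta^t\|^2}\lambda,\qquad\delta_t=Q_t(y^t)-Q_t(y^{t+1}).
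\]
Here $H_t$ measures how far the pursuit lags behind its target, and $\delta_t$ is the progress made in the $K$ rounds. The Lyapunov function is
\[
V_t=F_t+W_t,\qquad W_t=M_t+H_t+\beta A_t,\qquad\beta=\frac1{8\kappa^2}.
\]
Applying \eqref{eq:M} in both directions between $m^t$ and $\nabla f(x^t)$ gives
\begin{equation}\label{eq:SW}
\St_\lambda(x^t)\le2\lambda(2M_t+A_t)\le16\kappa^2\lambda W_t,\qquad M_t\le2\kappa F_t+A_t.
\end{equation}
Since $y^0=x^0$, we have $H_0=M_0$, and therefore $\E[V_0]\le\bar V$.

\begin{lemma}[Effect of the Rounds]\label{lem:rounds}
For all $u\in\C$ and $s\in[0,1]$:
\begin{enumerate}
\item[(a)] $\ip{m^t+\lambda d^t}{\bar z^t-u}\le\bar e_t$;
\item[(b)] $\frac\lambda2\|z-p^t\|^2\le Q_t(z)-Q_t(p^t)\le\bar e_t$ for both $z=\bar z^t$ and $z=y^{t+1}$;
\item[(c)] $\delta_t\ge H_t-\bar e_t$ and $\delta_t\ge s\bar e_t-s^2\lambda D^2/(2K)$.
\end{enumerate}
\end{lemma}

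\begin{proof}
Since $r^k=-\nabla Q_t(z^k)$, the number $e_k$ is the FW gap of $Q_t$ at $z^k$. This gives (a). Together with convexity and \eqref{eq:sc}, it also gives (b) for $\bar z^t$. Each round minimizes $Q_t$ on $[z^k,v^k]$, so $Q_t(y^{t+1})\le Q_t(\bar z^t)$. This gives the rest of (b) and the first part of (c). Comparing with the step $s/K$ shows that each round decreases $Q_t$ by at least $(s/K)\bar e_t-(s/K)^2\lambda D^2/2$. Summing over the rounds completes (c).
\end{proof}

The next lemma is the central estimate. A new sample moves the target $p^t$, but to first order its noise has no effect on the expected lag. The remaining drift is paid for by the decrease of $F_t+M_t+\beta A_t$ and by the progress $\delta_t$.

\begin{lemma}[Descent Inequality]\label{lem:descent}
If $\eta_t\le1/(140\kappa^2)$, then
\[
\E_t[V_{t+1}]\le V_t-\frac{\eta_t}2(W_t+\bar e_t)+\frac{\eta_t^2\Sigma}\lambda .
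\]
\end{lemma}

\begin{proof}
We drop the index $t$ and mark the index $t+1$ by $+$. Let $g$ be the new stochastic gradient, and put
\[
a=g-m,\qquad b=a-\lambda d,\qquad P=\lambda\|d\|^2,\qquad Z=2A+4P.
\]
The points $x^+,y^+,\bar z,p$ are fixed under $\E_t$. Since $d=(\bar z-p)+(p-x)$, Lemma~\ref{lem:rounds}(b) and \eqref{eq:sc} give $P\le4\bar e+4M$.

We have $\|\E_ta\|\le\|\Delta\|+L\eta\|d\|$ and $L\eta\le\lambda/140$. So both $\|\E_ta\|$ and $\|\E_tb\|$ are at most $\|\Delta\|+\sqrt2\lambda\|d\|\le\sqrt{\lambda Z}$. Consequently,
\begin{equation}\label{eq:mom}
\E_t\|a\|^2,\ \E_t\|b\|^2\le\lambda Z+\sigma^2,\qquad
\E_t\ip b{z-p}\le\sqrt{2Z\bar e}\quad\text{for }z\in\{\bar z,y^+\}.
\end{equation}
Substituting $m^+=m+\eta a$ and $x^+=x+\eta d$ in the model yields the identity
\begin{equation}\label{eq:id}
Q^+(u)=Q(u)+\eta\ip b{u-x}-\eta\ip md+\frac{\eta^2}{2\lambda}\bigl(\|b\|^2-\|a\|^2\bigr).
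\end{equation}

\noindent\textbf{Objective and model value.} By \eqref{eq:id} and \eqref{eq:sc},
\begin{align*}
M^+&\le M+\eta\ip b{x-p}+\eta\ip md+\frac{\eta^2}{2\lambda}\|a\|^2\\
&=M-\eta\ip gd+2\eta Q(\bar z)+\eta\ip b{\bar z-p}+\frac{\eta^2}{2\lambda}\|a\|^2 .
\end{align*}
We have $Q(\bar z)\le\bar e-M$. Smoothness, expanded at $x^+$, gives $F^+\le F+\eta\ip{\nabla f(x^+)}d+\kappa\eta^2P/2$. The two inner products with $d$ cancel in expectation, so \eqref{eq:mom} gives
\begin{equation}\label{eq:one}
\E_t[F^++M^+]\le F+M+\eta\bigl(2\bar e-2M+\sqrt{2Z\bar e}\bigr)+\frac{\eta^2}2\Bigl(Z+\kappa P+\frac{\sigma^2}\lambda\Bigr).
\end{equation}

\noindent\textbf{Lag.} By \eqref{eq:id} and \eqref{eq:sc},
\[
H^+=\max_{u\in\C}\bigl\{Q(y^+)-Q(u)+\eta\ip b{y^+-u}\bigr\}\le H-\delta+\eta\ip b{y^+-p}+\frac{\eta^2}{2\lambda}\|b\|^2.
\]
Therefore
\begin{equation}\label{eq:two}
\E_t[H^+]\le H-\delta+\eta\sqrt{2Z\bar e}+\frac{\eta^2}2\Bigl(Z+\frac{\sigma^2}\lambda\Bigr).
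\end{equation}

\noindent\textbf{Estimator.} We have $\Delta^+=(1-\eta)\Delta+\eta w+\eta(g-\nabla f(x^+))$, where $w=\frac{1-\eta}\eta(\nabla f(x)-\nabla f(x^+))$ satisfies $\|w\|\le L\|d\|$. Convexity of the squared norm gives, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:three}
\E_t[A^+]\le(1-\eta)A+\eta\kappa^2P+\eta^2\sigma^2/\lambda .
\end{equation}

\noindent\textbf{Combination.} Add \eqref{eq:one}, \eqref{eq:two} and $\beta$ times \eqref{eq:three}:
\[
\E_t[V^+]-V\le\eta\Bigl[2\bar e-2M-\beta A+2\sqrt{2Z\bar e}+\eta Z+\frac{\kappa\eta}2P+\frac P8\Bigr]-\delta+\frac{2\eta^2\sigma^2}\lambda .
\]
We use $2\sqrt{2Z\bar e}\le\beta Z/8+128\kappa^2\bar e$, together with $\eta\le\beta/8$, $\kappa\eta/2\le1/8$ and $\beta Z/4\le\beta A/2+P/8$. The bracket is then at most
\[
(2+128\kappa^2)\bar e-2M-\tfrac\beta2A+\tfrac38P\le132\kappa^2\bar e-\tfrac12M-\tfrac\beta2A .
\]
Finally, take $s=140\kappa^2\eta\le1$ in Lemma~\ref{lem:rounds}(c), and average its two bounds with weights $\eta/2$ and $1-\eta/2$. This gives
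\[
\delta\ge\frac\eta2H+138\kappa^2\eta\bar e-9800\kappa^4\eta^2\frac{\lambda D^2}K .
\]
Substituting the last two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncv}]
Take expectations in Lemma~\ref{lem:descent}, sum over $t<T$, and use $V_T\ge0$ and \eqref{eq:SW}. This gives the first claim. In the special case we have $\kappa=1$ and $\bar V\le8\bar F$, so the bound is at most $256L\bar F/(\eta T)+32\Sigma\eta$. For the stated $\eta$, this is $\mathcal O(L\bar F/T+\sqrt{L\bar F\Sigma/T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasar}]
We keep the notation of Lemma~\ref{lem:descent}. For $u\in\C$, Lemma~\ref{lem:rounds}(a) gives
\[
\ip b{u-x}-\ip md=\ip g{u-x}+\ip{m+\lambda d}{\bar z-u}-2Q(\bar z)\le\ip g{u-x}+\bar e-2Q(\bar z).
\]
The last term of \eqref{eq:id} equals $\eta^2(Q(\bar z)-\ip gd)$. Since $-Q(\bar z)\le M$ and $M\ge0$, we obtain
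\[
Q^+(u)\le Q(u)-\eta\ip g{x^+-u}+\eta(\bar e+2M).
\]
Set $X_t=Q_t(x^\star)+4V_t$, which is nonnegative because $Q_t(x^\star)\ge-M_t$. Lemma~\ref{lem:descent} and Assumption~\ref{as:quasar} yield
\begin{equation}\label{eq:X}
\E_t[X_{t+1}]\le X_t-\rho\eta_tF_{t+1}+4\eta_t^2\Sigma/\lambda .
\end{equation}
Since $\ip{\nabla f(x^0)}{x^\star-x^0}\le0$, Young's inequality gives $Q_0(x^\star)\le\lambda\|x^0-x^\star\|^2+A_0/2$. Thus $\E[X_0]\le\lambda\|x^0-x^\star\|^2+5\bar V$. Summing \eqref{eq:X} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Let $F_{\max}=\max_\C f-f^\star$. Induction on \eqref{eq:three} gives $\E[A_t]\le\kappa^2\lambda D^2+\sigma^2/\lambda$ for all $t$. For $u\in\C$, smoothness and Young's inequality give
\[
Q_t(u)\le F_{\max}+(L/2+\lambda)D^2+A_t/2.
\]
Also $H_t=Q_t(y^t)+M_t$ and $M_t\le2\kappa F_{\max}+A_t$. Hence $\E[V_t]$ and $\E[X_t]$ are bounded, uniformly in $t$, by a constant of the stated kind.

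If $T\ge(140\kappa^2)^2$, then Lemma~\ref{lem:descent} applies for all $t\ge T$, as does \eqref{eq:X} under Assumption~\ref{as:quasar}. Sum these inequalities over $T\le t<2T$, where $\eta_t\ge1/\sqrt{2T}$ and $\sum\eta_t^2\le1$, and use \eqref{eq:SW}. Smaller $T$ are covered by enlarging $C_0$, since $F_t\le F_{\max}$ and $\St_\lambda\le2\lambda\kappa F_{\max}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Assumption~\ref{as:PL} and \eqref{eq:SW} give $F_t\le8\kappa^2\lambda W_t/\mu$, so $V_t\le\nu W_t/2$. The step decay meets the restriction of Lemma~\ref{lem:descent}, and so
\[
\E[V_{t+1}]\le\Bigl(1-\frac2{t+t_0}\Bigr)\E[V_t]+\frac{4\nu^2\Sigma}{\lambda(t+t_0)^2}.
\]
Thus $(t+t_0)^2\E[V_{t+1}]\le(t+t_0-1)^2\E[V_t]+4\nu^2\Sigma/\lambda$. Sum over $t<T$, divide by $(T+t_0-1)^2$, and use $F_T\le V_T$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

The hard set is a chain of $J$ simplices with $B$ vertices each. Every simplex is attached at the center of the previous one. The objective reveals the next simplex only after more than half of the current vertices have been found.

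\subsection{The Hard Instance}

Let $2\le J\le B$ with $B$ even, and put $\theta=B^{-1/2}$ and $n_0=J(B+1)$. Write $z\in\R^{n_0}$ as $J$ consecutive blocks $(s_i,a_i)\in\R\times\R^B$. Position $(i,0)$ refers to $s_i$, and position $(i,j)$ to $a_{ij}$. With $o=(1,\theta\mathbf 1)$, define
\[
v_{ij}=\bigl(\underbrace{o,\dots,o}_{i-1},\,(1,\mathbf e_j/\theta),\,0,\dots,0\bigr),\qquad
\C_0=\mathrm{conv}\bigl(\{0\}\cup\{v_{ij}:1\le i\le J,\ 1\le j\le B\}\bigr).
\]
We list these vertices in lexicographic order, with $0$ first. On $\C_0$ we have $a_i\ge0$ and $s_i=\theta\sum_ja_{ij}\in[0,1]$. The vertices are nonnegative with squared norm at most $2J+B$, so $\mathrm{diam}(\C_0)\le\sqrt{6B}$. The mean $\bar v_i$ of $v_{i1},\dots,v_{iB}$ consists of $i$ copies of $o$ followed by zeros.

\begin{lemma}[The LMO Advances One Vertex at a Time]\label{lem:lmo}
Suppose that $q$ vanishes after position $(i,j)$, and let $j^+=\min\{j+1,B\}$. Every vertex $v$ listed after $v_{ij^+}$ satisfies $\ip qv\ge\min_{l\le j^+}\ip q{v_{il}}$.
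\end{lemma}

\begin{proof}
The numbers $\ip q{v_{il}}$ with $l>j$ are all equal, so the minimum on the right is also the minimum over all $l\le B$. A vertex of a later block has inner product $\ip q{\bar v_i}$, which is at least this minimum.
\end{proof}

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define $\phi$ and $h$ by $\phi(0)=h(0)=0$ and
\[
\phi'(t)=\max\{0,1-\mathrm{dist}(t,[0,1])\},\qquad h'(t)=\theta+\max\bigl\{-\theta,\min\{2(t-\theta),1\}\bigr\}.
\]
Thus $\phi(t)=t$ on $[0,1]$, $h\ge0$, and $h=0$ on $(-\infty,\theta/2]$. With the convention $\Gamma(a_0)=1$, set
\[
\Gamma(a)=\chi\Bigl(\frac4B\sum_{j=1}^B\chi\Bigl(\frac{4a_j}\theta-1\Bigr)-2\Bigr),\qquad
\Phi_i(z)=\Gamma(a_{i-1})\phi(s_i),\qquad
f_0(z)=\sum_{i,j}h(a_{ij})-\sum_{i=1}^J\Phi_i(z).
\]

\begin{lemma}[Properties of the Objective]\label{lem:f}
Let $L_0=6200$.
\begin{enumerate}
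\item[(a)] The function $f_0$ is $L_0$-smooth, $\|\nabla f_0(0)\|=1$, and $f_0(0)-\min_{\C_0}f_0\le J$. Each $\|\nabla\Phi_i\|$ and each partial derivative of $f_0$ is at most $60$ in magnitude.
\item[(b)] If $a_{ij}\le\theta/4$, the partial derivatives of $f_0$ and of all $\Phi_k$ in $a_{ij}$ vanish. Replacing such an $a_{ij}$ by $0$ changes none of $\Gamma(a_i)$, $\nabla\Phi_k$ and $\nabla f_0$.
\item[(c)] If at most $B/2$ entries of $a_i$ are nonzero, then $\Gamma(a_i)=0$. Whenever $\Gamma(a_i)=0$ and $i<J$, we have $\nabla\Phi_{i+1}(z)=0$.
\item[(d)] If $z\in\C_0$ and $s_J<3/4$, there is $u\in\C_0\setminus\{z\}$ with $\ip{\nabla f_0(z)}{z-u}\ge\|z-u\|/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz. The argument of the outer $\chi$ in $\Gamma$ has a gradient of norm at most $24$, with Lipschitz constant at most $384$. Hence $\|\nabla\Gamma\|\le36$, and $\nabla\Gamma$ has Lipschitz constant at most $6\cdot24^2+\frac32\cdot384=4032$. Moreover $|\phi|\le3/2$, $|\phi'|\le1$, and $\phi'$ is $1$-Lipschitz. So $\|\nabla\Phi_i\|\le55$ and $\nabla\Phi_i$ is $6121$-Lipschitz. The $\Phi_i$ depend on disjoint sets of variables, and $h'$ is $2$-Lipschitz with values in $[0,2]$. This gives the smoothness and derivative bounds. Finally, $f_0(0)=0$, $f_0\ge-J$ on $\C_0$, and the only nonzero partial derivative at $0$ is $\partial_{s_1}f_0=-1$.

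Parts (b) and (c) follow from the definitions, since $\chi'$ vanishes wherever $\chi$ does.

(d) Put $w_i=a_i-\theta\mathbf 1$. Then $s_i-1=\theta\sum_jw_{ij}$, so $|s_i-1|\le\|w_i\|$. In particular $\|w_J\|>1/4$. Let $k$ be the first index with $\|w_k\|>1/4$. For $i<k$, at most $B/4$ entries of $a_i$ are below $\theta/2$, so $\Gamma(a_i)=1$.

Obtain $u$ from $z$ by replacing each of the first $k$ blocks by $o$. This affine map fixes $v_{ij}$ for $i>k$ and sends every other vertex to $\bar v_k$. Hence $u\in\C_0$.

The partial derivatives of $\Gamma$ are nonnegative, and they vanish in entries above $\theta/2$. So $\ip{\nabla\Gamma(a_i)}{w_i}\le0$. As $\phi(s_{i+1})\ge0$, the terms containing $\nabla\Gamma$ contribute nonnegatively to $\ip{\nabla f_0(z)}{z-u}$. Dropping them, and using $w_{ij}\ge-\theta$, gives
\[
\ip{\nabla f_0(z)}{z-u}\ge\sum_{i\le k}\sum_j\bigl(h'(a_{ij})-\theta\bigr)w_{ij}\ge\sum_{i\le k}\sum_j\min\{w_{ij}^2,|w_{ij}|\}\ge\min\{\|w\|^2,\|w\|\},
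\]
where $w=(w_1,\dots,w_k)$. Since $\|w\|>1/4$ and $0<\|z-u\|\le\sqrt2\|w\|$, the claim follows.
\end{proof}

Let $\mathbb B$ be the unit ball of $\R^n$. For $U\in\R^{n\times n_0}$ with orthonormal columns, put $f_U(x)=f_0(U^\top x)$.

\begin{lemma}[Large Gradient Mapping]\label{lem:large}
Let $R'>0$ and $r_0=(24L_0)^{-2}(2R'+1)^{-1}$. Let $\C$ be compact and convex with $U\C_0\subset\C\subset U\C_0+r_0\mathbb B$. If $\|x\|\le R'$ and the $s_J$ coordinate of $U^\top x$ is at most $1/4$, then the gradient mapping of $f_U$ on $\C$ satisfies $\|G_{L_0}(x)\|\ge1/24$.
\end{lemma}

\begin{proof}
Let $w=x-\nabla f_U(x)/L_0$, so that $\|w\|\le2R'+1$. Let $p$ and $p'$ be its projections onto $U\C_0$ and $\C$, respectively.

We first show $\|x-p\|\ge1/(12L_0)$. This is clear if the $s_J$ coordinate of $U^\top p$ is at least $3/4$. Otherwise, Lemma~\ref{lem:f}(d) supplies $u\in U\C_0\setminus\{p\}$ for the point $p$. Optimality of $p$ gives $\ip{\nabla f_U(x)+L_0(p-x)}{p-u}\le0$, and so
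\[
\tfrac16\|p-u\|\le\ip{\nabla f_U(p)-\nabla f_U(x)-L_0(p-x)}{p-u}\le2L_0\|x-p\|\,\|p-u\|.
\]

Next, $\ip{w-p'}{p-p'}\le0$ and $\ip{w-p}{p'-p}\le r_0\|w-p\|\le r_0\|w\|$. Adding these gives $\|p-p'\|^2\le r_0\|w\|\le(24L_0)^{-2}$. Hence $\|x-p'\|\ge1/(24L_0)$.
\end{proof}

\paragraph{Scaling} Both lower bounds use
\[
\ell=\frac{48L_0\varepsilon}L,\qquad J=\Bigl\lfloor\frac{\bar F}{32L\ell^2}\Bigr\rfloor,\qquad B=2\Bigl\lfloor\frac{D^2}{32\ell^2}\Bigr\rfloor,\qquad\frac1\pi=1+\frac{\sigma^2}{(2880\varepsilon)^2},\qquad R'=\frac R\ell .
\]
For small $c$, the conditions $\varepsilon^2\le cL\bar F$ and $\bar F\le LD^2$ give $2\le J\le B$. Up to absolute constants,
\begin{equation}\label{eq:orders}
J-1\asymp L\bar F/\varepsilon^2,\qquad B\asymp L^2D^2/\varepsilon^2,\qquad1/\pi\asymp(\varepsilon^2+\sigma^2)/\varepsilon^2 .
\end{equation}
The instance is the function $(L\ell^2/L_0)f_U(x/\ell)$ on $\ell\C$. It is $L$-smooth with $F_0\le\bar F$, and the diameter is at most $\ell(\sqrt{6B}+2)\le4\ell\sqrt B\le D$. Scaling multiplies gradients and gradient mappings by $48\varepsilon$.

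Each oracle below multiplies a part of $\nabla f_0$ of norm at most $60$ by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$. It is therefore unbiased, and its scaled variance is at most $(2880\varepsilon)^2(1/\pi-1)=\sigma^2$. We call $\xi=1$ a \emph{success}.

It now suffices to show, in unscaled variables, that the output has $s_J\le1/4$ with probability at least $1/3$. Lemma~\ref{lem:large} then gives $\E\|G_L(\hat x)\|^2\ge(2\varepsilon)^2/3>\varepsilon^2$.

\subsection{Unboosted Methods}

\begin{proof}[Proof of Theorem~\ref{thm:unboosted}]
Take $U=I$ and $\C=\C_0$. The LMO returns the first minimizing vertex in the list. The gradient oracle multiplies the last nonzero coordinate of $\nabla f_0(z)$, if there is one, by $\xi/\pi$.

We maintain a position $(i,j)$ with $j<B/2$, starting at $(1,0)$. While $i<J$, each success moves it to $(i,j+1)$, or to $(i+1,0)$ if $j+1=B/2$. We claim that, as long as $i<J$, every gradient observed so far vanishes after $(i,j)$.

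Suppose this holds before some sample is drawn. All LMO queries made so far then vanish after $(i,j)$. By Lemma~\ref{lem:lmo}, all answers vanish after $(i,j+1)$, and so does every point $z$ in their convex hull with $0$. By Lemma~\ref{lem:f}(b,c), $\nabla f_0(z)$ also vanishes after $(i,j+1)$. If $\xi=0$, its last nonzero coordinate is erased, so the observed gradient vanishes after $(i,j)$. If $\xi=1$, the position advances. This proves the claim.

Reaching $i=J$ takes $(J-1)B/2$ successes. If $T\le(J-1)B/(4\pi)$, Markov's inequality shows that this happens with probability at most $1/2$. Otherwise the output has $s_J=0$. By \eqref{eq:orders}, the hypothesis on $T$ implies this bound when $c$ is small.
\end{proof}

\subsection{Arbitrary Algorithms}

A random LMO query would break the ties in Lemma~\ref{lem:lmo} and could jump along the chain. To prevent this, we replace the vertices by small balls whose radii decrease along the list.

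\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Instance.} Let $U$ be uniformly distributed among $n\times n_0$ matrices with orthonormal columns, with $n$ chosen below. Number the vertices $v_{(0)},\dots,v_{(JB)}$ in list order, and put
\[
r_k=r_0\Bigl(1-\frac k{JB}\Bigr),\qquad\C=\mathrm{conv}\bigcup_k\bigl(Uv_{(k)}+r_k\mathbb B\bigr).
\]
For $q\ne0$, the LMO takes the first $k$ that minimizes the score $\ip q{Uv_{(k)}}-r_k\|q\|$ and returns $Uv_{(k)}-r_kq/\|q\|$. For $q=0$ it returns $0$. This is an exact LMO for $\C$.

Let $k(z)$ be the largest $k\le J$ with $\Gamma(a_{k-1})>0$. At a point $x$, the gradient oracle returns $Ug_0(U^\top x,\xi)$, where
\[
g_0(z,\xi)=\nabla f_0(z)+(1-\xi/\pi)\nabla\Phi_{k(z)}(z).
\]

\noindent\textbf{Simulated oracles.} We compare the true run with a simulated run that uses the same random bits and samples. The simulation keeps a position $(i,j)$, initially $(1,0)$. The columns of $U$ up to this position are called \emph{disclosed}.
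\begin{itemize}
\item On an LMO query, it moves to $(i,j^+)$. It answers as the true LMO does, but minimizes only over the vertices up to $v_{ij^+}$.
\item On a gradient query $x$, it answers $Ug_0(\tilde z,\xi)$, where $\tilde z$ is $U^\top x$ with the undisclosed $a$-coordinates set to $0$. If $\xi=1$, $j>B/2$ and $i<J$, it then moves to $(i+1,0)$.
\end{itemize}

Each simulated answer depends on $U$ only through the columns disclosed by the end of that call. This is clear for the LMO. For a gradient query, Lemma~\ref{lem:f}(c) gives $\nabla\Phi_k(\tilde z)=0$ for $k\ge i+2$. If $\nabla\Phi_{i+1}(\tilde z)\ne0$, then $j>B/2$ and $k(\tilde z)=i+1$. This term therefore appears in the answer only when $\xi=1$, and in that case the column of $s_{i+1}$ becomes disclosed. By Lemma~\ref{lem:f}(b), the remaining terms involve only disclosed columns.

Columns are disclosed in a fixed order, and each decision to disclose depends only on the past and on the current sample. Hence, conditional on the simulated history and the disclosed columns, each undisclosed column $U_l$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. If $q$ is the next query or the output, the conditional mean of $\ip q{U_l}^2$ is at most $\|q\|^2/(n-n_0)$.

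Choose $\omega>0$ with
\[
\omega R'\le\theta/4,\qquad2\omega\max_k\|v_{(k)}\|_1<r_0/(JB).
\]
Let $\mathcal G$ be the event that, in the simulated run, every query or output $q$ satisfies $|\ip q{U_l}|\le\omega\|q\|$ for all columns that are undisclosed when $q$ is chosen. By Markov's inequality and a union bound,
\[
\Pr(\mathcal G^c)\le\frac{(T+N+1)\,n_0}{(n-n_0)\,\omega^2}.
\]
We choose $n$ so that this is at most $1/6$.

\noindent\textbf{The runs agree on $\mathcal G$.} At a gradient query, the coordinates set to zero have magnitude at most $\theta/4$. By Lemma~\ref{lem:f}(b), the simulated answer is the true one.

At an LMO query $q\ne0$, apply Lemma~\ref{lem:lmo} to $U^\top q$ with its undisclosed coordinates set to zero. Each excluded vertex $v$ has an included vertex $v'$ such that
\[
\ip q{Uv}\ge\ip q{Uv'}-2\omega\|q\|\max_k\|v_{(k)}\|_1.
\]
The radius at $v'$ exceeds the radius at $v$ by at least $r_0/(JB)$. So $v$ has a strictly larger score than $v'$, and the two answers agree. By induction, the runs coincide on $\mathcal G$.

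\noindent\textbf{Counting.} Reaching $i=J$ takes at least $J-1$ successes and more than $(J-1)B/2$ LMO calls. By \eqref{eq:orders}, for small $c$ the hypothesis gives either $N\le(J-1)B/2$ or $T\le(J-1)/(2\pi)$. In the first case the simulation never reaches $i=J$. In the second it does so with probability at most $1/2$, by Markov's inequality.

Thus, with probability at least $1/3$, the event $\mathcal G$ holds and the column of $s_J$ is undisclosed at the end. The true output then has $|s_J|\le\omega R'\le1/4$. This probability is an average over $U$, so some fixed $U$ attains it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the lower bound, take $N=KT$ and
\[
\varepsilon^2=c\min\Bigl\{L\bar F,\ \max\Bigl\{\frac{L\bar F}T,\sqrt{\frac{L\bar F\sigma^2}T},\sqrt{\frac{L^3D^2\bar F}{KT}}\Bigr\}\Bigr\}.
\]
Whichever term attains the maximum, one of the two conditions of Theorem~\ref{thm:lower} holds.

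For the upper bound, let $b=1+\lfloor\sigma^2/(L\bar F)\rfloor$. If $T\ge2b$, form $m^0$ from $b$ samples and apply Theorem~\ref{thm:ncv} with $T-b$ iterations. The alternative is to return $x^0$, for which \eqref{eq:M} gives $\St_L(x^0)\le2L\bar F$. If $T<2b$, then $\mathcal E(T,K)=\Omega(L\bar F)$, so this alternative suffices. Choosing the better of the two guarantees proves the claim.
\end{proof}

\end{document}
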